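# Online Wireless Scheduling with Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless links arrive one at a time, and each must be placed irrevocably in a slot so that every slot satisfies the signal-to-interference-plus-noise (SINR) constraints. The best competitive ratio known for this problem has been $O(\log\Delta)$, where $\Delta$ is the ratio of the longest to the shortest link length.

We show that when powers are unbounded and may be readjusted, the optimal asymptotic competitive ratio is $\Theta(\log^{2/3}\Delta)$. This holds for every SINR threshold above 1, in every Euclidean space of dimension below the path-loss exponent. Our algorithm is deterministic, works in any fading metric known in advance, and uses $O(\log^{2/3}\Delta\cdot OPT+\log^6\Delta)$ slots. The lower bound holds on the line, for randomized algorithms, and for any additive term depending on $\Delta$.

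Readjustment is essential. Every algorithm that fixes the power of a link on its arrival, and in particular every algorithm with oblivious power, has ratio $\Omega(\log\Delta/\log\log\Delta)$ on the line. The same bound holds with adjustable powers if no additive term is allowed.

## 1 Introduction

How much spectrum does a wireless network waste by not knowing its future traffic? Connections are set up one after another, and each receives a time slot or a frequency channel that it expects to keep. A choice that looks harmless when it is made can force many later connections onto fresh channels.

We study this question in the physical, or SINR, model of interference. In the **PC-Scheduling** problem, we are to partition a set of links into the fewest slots such that, with suitable transmission powers, all links in a slot succeed simultaneously. In the online version, the links are revealed one by one, and the slot of a link must be chosen before the next link is seen.

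There are two ways to treat the powers. They may be *committed* together with the slot. This is the case for oblivious assignments, in which power is a function of link length. Alternatively, they may remain *adjustable*, as in systems where senders adapt continually to the interference on their channel [7].

Halldórsson [9] showed that links of nearly equal length behave like a unit-disc graph. Giving each length class its own slots then yields an $O(\log\Delta)$-competitive algorithm. Offline, the dependence on $\Delta$ has since dropped to $O(\log\log\Delta)$ with oblivious power [11] and to $O(\log^*\Delta)$ with arbitrary power [10]. Those algorithms process the links in order of length, which an online algorithm cannot do. To our knowledge, the online bound has not been improved.

### 1.1 Our Contributions

We determine the asymptotic competitive ratio with adjustable powers. Throughout, the SINR threshold is a constant above 1 and there is no upper limit on power.

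For any fading metric known in advance, we give a deterministic algorithm that uses
$$O(\log^{2/3}\Delta\cdot OPT+\log^6\Delta)$$
slots, without knowing $\Delta$ or $OPT$ (Theorem 3.7). The factor $\log^{2/3}\Delta$ is optimal already on the line, even for randomized algorithms and arbitrarily large $OPT$ (Theorem 4.5). A randomized version of the algorithm also handles departures, with an extra $\log n$ factor in the additive term for $n$ links (Corollary 3.9).

With committed powers, the ratio on the line is $\Omega(\log\Delta/\log\log\Delta)$, however the powers are chosen (Theorem 4.7). The algorithm of [9] is therefore nearly optimal in that model. Offline, oblivious power costs a factor of $\Theta(\log\log\Delta)$ [9, 11]. Online, it raises the best asymptotic ratio by a factor of $\log^{1/3-o(1)}\Delta$, which is exponentially more.

The algorithm reserves space for links that have not yet arrived. Let $D\approx\log\Delta$ be the number of length scales. Each slot reserves about a $1/D$ fraction of the cells of every scale, and keeps out of a reserved cell all links that are shorter than the cell. A link may use the slot only if both of its endpoints lie in reserved cells at most $W$ scales below its length. It thus qualifies for about a $(W/D)^2$ fraction of the slots. In return, it competes with only $O(W)$ scales, each thinned out by that same fraction. Contention is constant when $W(W/D)^2\approx1$, and the overhead is then $(D/W)^2\approx D^{2/3}$.

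### 1.2 Related Work

Worst-case scheduling in the SINR model goes back to Moscibroda and Wattenhofer [15]. Scheduling by length classes appears in [8]. Its online form, and the notion of a fading metric, are from [9]. Lower bounds for oblivious power were given in [6, 9]. We certify feasibility with a condition of Kesselheim [13]. Our notion of close links is the one that arises for mean power in [6, 9], and it is an instance of the conflict graphs of Halldórsson and Tonoyan [10, 11].

Erlebach and Grant [4] extended the $O(\log\Delta)$ bound to multicast. We recall that they also give a deterministic online lower bound of order $\sqrt{\log\Delta}$, but we have not rechecked that statement and do not use it. Fanghänel et al. [5] studied online capacity maximization, where requests may be rejected.

Logarithmic bounds are the rule in related coloring problems, such as online coloring of trees and disc graphs [1]. For coloring paths in an $n$-node tree, Bartal and Leonardi [3] proved an $O(\log n)$ upper bound and a deterministic $\Omega(\log n/\log\log n)$ lower bound; see [14] for randomized algorithms. Proposition 4.8, which shows that an additive term is needed, is an argument of this familiar kind. Random hierarchical inputs were used for online interval selection by Im and Wang [12]. Our balancing step uses the standard exponential potential of online load balancing [2].

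## 2 Notation and Preliminaries

A link $v$ consists of a sender $s_v$ and a receiver $r_v$ in a metric space, and has length $\ell_v=d(s_v,r_v)>0$. Linksets may contain repeated links. We write $d_{vw}=d(s_v,r_w)$. The least distance between an endpoint of $v$ and an endpoint of $w$ is $d(v,w)$, and the distance from a point $x$ to the nearer endpoint of $v$ is $d(x,v)$.

Fix a path-loss exponent $\alpha>0$, a threshold $\beta>1$ and a noise level $N\ge0$. A set $S$ is *feasible* if there are powers $P_v>0$ such that
$$\frac{P_v}{\ell_v^\alpha}\ \ge\ \beta\Big(N+\sum_{w\in S\setminus\{v\}}\frac{P_w}{d_{wv}^\alpha}\Big)\qquad\text{for all }v\in S. \tag{1}$$
Let $OPT$ be the least number of feasible sets into which the input can be partitioned. Let $\Delta\ge4$ be an upper bound on the ratio of any two link lengths. We write $\lg$ for $\log_2$.

An online algorithm with *adjustable powers* must keep each slot feasible. One with *committed powers* must also fix $P_v$ when $v$ arrives, using any information available then, and must satisfy (1) with those powers. An algorithm has *asymptotic ratio* $c$ if it uses at most $c\cdot OPT+a$ slots, where $a$ may depend on $\Delta$ but not on the input sequence. The ratio is *strict* if $a=0$. Randomized algorithms are measured in expectation, on sequences fixed in advance.

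The metric is *fading* if there are constants $C\ge1$ and $0<A<\alpha$ with the following property. For all $R\ge\epsilon>0$, a closed ball of radius $R$ contains at most $C(R/\epsilon)^A$ points of mutual distance at least $\epsilon$. Euclidean space of dimension below $\alpha$ is an example. Hidden constants depend only on $\alpha,\beta,A,C$.

The first inequality below is from [9].

**Lemma 2.1.** *Two links $v,w$ of a feasible set satisfy $d_{vw}d_{wv}\ge\beta^{2/\alpha}\ell_v\ell_w$ and $d(v,w)\ge(\beta^{1/\alpha}-1)\min(\ell_v,\ell_w)$.*

*Proof.* Multiplying the constraints (1) of $v$ and $w$ gives the first claim. Let $x=d(v,w)$. Whichever pair of endpoints attains $x$, the triangle inequality gives $d_{vw}d_{wv}\le(\ell_v+x)(\ell_w+x)$. Hence $\beta^{2/\alpha}\le(1+x/\min(\ell_v,\ell_w))^2$. ∎

For $v\in S$, define
$$I_S(v)=\sum_{w\in S\setminus\{v\},\ \ell_w\le\ell_v}\Big(\frac{\ell_w}{d(v,w)}\Big)^\alpha,
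\qquad\text{and let}\qquad \kappa=\frac1{4\cdot3^\alpha(4\beta+2)}.$$

**Lemma 2.2** (Kesselheim [13, Theorem 3]). *In any metric, if $I_S(v)\le\kappa$ for all $v\in S$, then $S$ is feasible.*

The condition in [13] has the summand $(\ell_w/d_{wv})^\alpha+(\ell_w/d_{vw})^\alpha$ and the bound $2\kappa$, so it follows from the one above.

We use the fading property through two standard packing bounds.

**Lemma 2.3.** *In a fading metric, let $Y$ be a set of points of mutual distance at least $\epsilon$, let $x$ be a point, and let $t\ge1$. Then*
$$\sum_{y\in Y,\ d(x,y)\ge t\epsilon}\Big(\frac{\epsilon}{d(x,y)}\Big)^\alpha=O(t^{A-\alpha}),
\qquad \sum_{y\in Y}\Big(1+\frac{d(x,y)}\epsilon\Big)^{-\alpha}=O(1).$$

*Proof.* The points at distance between $2^it\epsilon$ and $2^{i+1}t\epsilon$ contribute at most $C(2^{i+1}t)^A(2^it)^{-\alpha}$ to the first sum. Add this over $i\ge0$. For the second sum, take $t=1$ and add the at most $C$ points within distance $\epsilon$. ∎

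**Lemma 2.4.** *In a fading metric, let $L$ be a union of $T$ feasible sets. For any point $x$ and any $R>0$, only $O(T)$ links of $L$ have length at least $R/3$ and an endpoint within distance $R$ of $x$.*

*Proof.* Choose one such endpoint per link. Within a feasible set, the chosen points are $\Omega(R)$ apart by Lemma 2.1, so there are $O(1)$ of them. ∎

## 3 Scheduling Using Reservations

In this section the metric is fading and known to the algorithm, and powers are adjustable. We first give a rule for filling a slot. We then construct the reservations, bound the contention they leave, and state the algorithm.

Until Theorem 3.7, assume that all lengths lie in $[1,2^D)$ for a known integer $D\ge1$. The *level* of link $v$ is $h_v=\lfloor\lg\ell_v\rfloor$. Let $W=\lceil D^{2/3}\rceil$.

### 3.1 Filling a Slot

Let $\gamma\ge1$ be a constant. Links $v$ and $w$ are *close* if $d(v,w)\le\gamma\sqrt{\ell_v\ell_w}$. The *blocking* of $v$ by $w$ is
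$$b_w(v)=\begin{cases}
0&\text{if they are not close},\\
1&\text{if they are close and }\ell_w\ge\ell_v,\\
\min\{1,\ \tfrac2\kappa(\ell_w/d(v,w))^\alpha\}&\text{otherwise.}
\end{cases}$$
Let $b_S(v)=\sum_{w\in S}b_w(v)$. A slot $S$ *admits* a new link $v$ if $b_S(v)<1$.

**Lemma 3.1.** *If $\gamma$ is a large enough constant, then any set $S$ obtained from the empty set by admitted insertions and arbitrary deletions is feasible.*

*Proof.* Any two links of $S$ satisfy $d(v,w)\ge\min(\ell_v,\ell_w)$, since otherwise $b_v(w)=b_w(v)=1$. Fix $v\in S$ and consider the terms of $I_S(v)$.

If $w$ is close to $v$ and $\ell_w\le\ell_v$, then $b_v(w)=1$. So $w$ was already present when $v$ was admitted. These links therefore contribute at most $\kappa/2$ in total.

Now consider the links of a level $h\le h_v$ that are not close to $v$. Their senders are at least $2^h$ apart, and so are their receivers. All these points are at distance at least $\gamma2^{(h_v-h)/2}\cdot2^h$ from both endpoints of $v$. By Lemma 2.3, these links contribute $O((\gamma2^{(h_v-h)/2})^{A-\alpha})$. The sum over $h$ is $O(\gamma^{A-\alpha})$, which is at most $\kappa/2$ for large $\gamma$. Lemma 2.2 now applies. ∎

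We fix such a $\gamma$.

### 3.2 Reservation Patterns

For each integer $k$ with $-W\le k<D$, fix a maximal set of points of mutual distance at least $2^k$. Each point $z$ of this set defines a *cell* $(k,z)$, with level $k$ and center $z$. For every point $x$, fix a cell $c_k(x)=(k,z)$ with $d(x,z)<2^k$.

A link $v$ is associated with three kinds of cells.

- The *window* of an endpoint $x$ of $v$ is $\{c_k(x):h_v-W\le k<h_v\}$.
- The *guards* of $v$ are the cells $(k,z)$ with $k\ge h_v$ and $d(z,v)\le2^{k+1}$.
- The *home* of $v$ is $Q_v=c_{h_v}(s_v)$.

The two windows of $v$ are disjoint, since $c_k(s_v)=c_k(r_v)$ would imply $\ell_v<2^{k+1}\le2^{h_v}$. No window cell of $v$ is a guard of $v$. Together, the windows and guards comprise at most $C_1D$ cells, where $C_1=2+2^{A+1}C$.

A *pattern* is a set of cells, which we think of as reserved. A link is *eligible* for a pattern if the pattern meets both of its windows and contains none of its guards. Set
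$$p=\frac1{8C_1D},\qquad q=pW=\Theta(D^{-1/3}).$$

**Lemma 3.2.** *There is a list of $M=\Theta(D^5)$ patterns with the following property. For any $j\le4$ distinct cells whose centers are within $18\gamma2^D$ of each other, the number of patterns containing all of them is between $p^jM/2$ and $2p^jM$.*

*Proof.* There are countably many cells, and only $2^{O(D)}$ of them are centered within $18\gamma2^D$ of a given point. We can thus label the cells greedily with $2^{O(D)}$ labels so that cells with centers this near get different labels.

Form each pattern by picking every label independently with probability $p$ and taking all cells with a picked label. By Chernoff's bound, a given set of at most four labels violates the claim with probability at most $2e^{-p^4M/8}$. There are $2^{O(D)}$ such sets, so a suitable $M=\Theta(D/p^4)$ works. ∎

We fix this list, which does not depend on the input. Let $E_v$ be the set of patterns in the list for which $v$ is eligible.

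**Lemma 3.3.** *Every link $v$ has $|E_v|\ge q^2M/4$.*

*Proof.* Choose one cell from each window. The number of patterns that contain these two cells, but no other window cell or guard of $v$, is at least
$$p^2M/2-C_1D\cdot2p^3M=p^2M/4.$$
These patterns belong to $E_v$, and the $W^2$ choices give disjoint sets of patterns. ∎

### 3.3 Contention Within a Pattern

We next show that, within a pattern, a link is blocked only by links of $O(W)$ levels. For a cell $Q=(h,z)$, define
$$\omega_v(Q)=\Big(1+\frac{d(z,v)}{2^h}\Big)^{-\alpha}$$
if $|h-h_v|\le2W+2\lg(2\gamma)$ and $d(z,v)\le4\gamma2^D$. Otherwise let $\omega_v(Q)=0$. Applying Lemma 2.3 to each level gives
$$\sum_Q\omega_v(Q)=O(W). \tag{2}$$

**Lemma 3.4.** *If $v$ and $w$ are eligible for a common pattern, then $b_w(v)=O(\omega_v(Q_w))$.*

*Proof.* We may assume that the links are close. We first show that $|h_v-h_w|\le2W+2\lg(2\gamma)$. By symmetry, it suffices to consider $h_w\le h_v-W$.

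Let $x$ be the endpoint of $v$ nearest to $w$. The pattern contains a cell $(k,z')=c_k(x)$ with $k\ge h_v-W\ge h_w$. This cell is not a guard of $w$, so $d(z',w)>2^{k+1}$. Therefore
$$2^{h_v-W}\le2^k<d(v,w)\le2\gamma\,2^{(h_v+h_w)/2},$$
which gives the claim.

Write $Q_w=(h,z)$. Both endpoints of $w$ are within $3\cdot2^h$ of $z$, so $d(z,v)\le d(v,w)+3\cdot2^h\le4\gamma2^D$. Thus $\omega_v(Q_w)$ is given by the displayed formula.

If $d(z,v)\le6\gamma2^h$, then $\omega_v(Q_w)=\Omega(1)$ and we are done. Otherwise, $d(v,w)\ge d(z,v)/2>\gamma\ell_w$. Closeness then forces $\ell_w<\ell_v$, and so $b_w(v)\le\frac2\kappa(4\cdot2^h/d(z,v))^\alpha=O(\omega_v(Q_w))$. ∎

The next lemma is the reason for our choice of $W$.

**Lemma 3.5.** *If $L$ is a union of $T$ feasible sets, then every link $v$ satisfies*
$$\sum_{w\in L}\omega_v(Q_w)\frac{|E_v\cap E_w|}{|E_w|}=O(T).$$

*Proof.* Consider $w$ with $\omega_v(Q_w)>0$. All window cells of $v$ and $w$ are centered within $9\gamma2^D$ of $s_v$, so Lemma 3.2 applies to them. Let $\sigma_w$ be the number of cells that lie both in a window of $v$ and in a window of $w$. Call $w$ a *twin* if the two windows of $v$ can be matched to the two windows of $w$ so that both pairs intersect.

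A pattern in $E_v\cap E_w$ contains one cell from each of the four windows. We count the choices of these cells by how many of them are distinct:

- At most $W^4$ choices have four distinct cells.
- At most $\sigma_wW^2$ have exactly three.
- At most $W^2$ have exactly two, and these occur only if $w$ is a twin.

Lemmas 3.2 and 3.3 now give
$$\frac{|E_v\cap E_w|}{|E_w|}\le8\big(q^2+p\sigma_w+[w\text{ is a twin}]\big).$$
We sum the three terms separately, using $\omega_v\le1$ for the last two.

By Lemma 2.4, each cell is the home of $O(T)$ links. By (2), the first term contributes $O(q^2WT)=O(T)$.

If $(k,z)$ is in a window of $w$, then $\ell_w\ge2^k$ and $d(z,w)<2^k$. Each cell is thus in the windows of $O(T)$ links, and $\sum_w\sigma_w=O(WT)$. The second term contributes $O(qT)$.

For a twin, matched endpoints share a cell of level below $\min(h_v,h_w)$, so they are within $\min(\ell_v,\ell_w)$ of each other. Hence $\ell_w\ge\ell_v/3$ and $d(s_v,w)\le\ell_v$. By Lemma 2.4, there are $O(T)$ twins. ∎

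### 3.4 The Algorithm

Each pattern $\pi$ has its own sequence of slots, opened as needed. Let $L_\pi$ be the set of links in those slots. For each cell $Q$ and pattern $\pi$ we keep a number $\phi(Q,\pi)$, initially 1. A new link $v$ is handled as follows.

1. Let $E'_v$ consist of the $\lceil|E_v|/2\rceil$ patterns $\pi\in E_v$ with the smallest values of $b_{L_\pi}(v)$.
2. Choose $\pi\in E'_v$ minimizing $\phi(Q_v,\pi)$, and double $\phi(Q_v,\pi)$. Then divide $\phi(Q_v,\pi')$ by $1+1/|E'_v|$ for every $\pi'\in E'_v$.
3. Place $v$ in the first slot of $\pi$ that admits it.

All slots stay feasible by Lemma 3.1. Step 2 spreads the links of each home evenly. Let $n(Q,\pi)$ be the number of links in $L_\pi$ with home $Q$.

**Lemma 3.6.** *At all times, with the sum ranging over the links placed so far,*
$$n(Q,\pi)\le\lg M+3\sum_{w:\ Q_w=Q,\ \pi\in E_w}\frac1{|E_w|}. \tag{3}$$

*Proof.* Doubling the smallest of $|E'_v|$ numbers multiplies their sum by at most $1+1/|E'_v|$. So $\sum_\pi\phi(Q,\pi)$ never increases, and each $\phi(Q,\pi)$ is at most $M$. Consequently,
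$$2^{n(Q,\pi)}\le M\prod_{w:\ Q_w=Q,\ \pi\in E'_w}\Big(1+\frac1{|E'_w|}\Big).$$
Take logarithms, and use $|E'_w|\ge|E_w|/2$ and $2\lg e<3$. ∎

**Theorem 3.7.** *For every fading metric, there is a deterministic online algorithm with adjustable powers that uses $O(\log^{2/3}\Delta\cdot OPT+\log^6\Delta)$ slots. It needs to know the metric, but not $\Delta$ or $OPT$.*

*Proof.* First suppose that the lengths lie in $[1,2^D)$, and let $T=OPT$. Consider the arrival of $v$. By Lemma 3.4, followed by (3), (2) and Lemma 3.5,
$$\sum_{\pi\in E_v}b_{L_\pi}(v)
=O\Big(\sum_{\pi\in E_v}\sum_Q\omega_v(Q)\,n(Q,\pi)\Big)
=O(|E_v|\,W\lg M+T).$$
For each pattern in $E'_v$, the blocking is at most twice its average over $E_v$. By Lemma 3.3, the chosen pattern therefore has
$$b_{L_\pi}(v)=O\Big(W\lg M+\frac T{q^2M}\Big).$$
Every slot that refuses $v$ contributes at least 1 to this quantity. So $v$ is placed among the first $1+b_{L_\pi}(v)$ slots of $\pi$. Over all $M$ patterns, the number of slots is
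$$O(T/q^2+MW\lg M)=O(TD^{2/3}+D^6). \tag{4}$$

In general, scale distances so that the first link has length 1. Assign link $v$ to the least class $i\ge0$ with $-2^i\le\lg\ell_v<2^i$. After rescaling, class $i$ can be served by its own copy of the algorithm with $D=2^{i+1}$. Only classes with $2^i=O(\log\Delta)$ occur, and the bounds (4) sum geometrically. ∎

### 3.5 Light Traffic and Departures

The ratio can be made $o(\log\Delta)$ as soon as $OPT$ grows with $\Delta$, however slowly.

**Corollary 3.8.** *In the setting of Theorem 3.7, there is a deterministic algorithm that uses $O(\log^{2/3}\Delta\cdot OPT+\log\Delta\cdot OPT^{15/16})$ slots.*

*Proof.* As above, we may assume that $D$ is known. Maintain a guess $t$ for $OPT$, initially 1. Split the levels into bands of $B=\min(D,\lceil t^{3/16}\rceil)$ levels, and serve the bands separately. If the guess is large enough, then by (4) this takes
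$$O\big((D/B)(tB^{2/3}+B^6)\big)=O(tD^{2/3}+Dt^{15/16})$$
slots. When a link would cause this bound to be exceeded, double $t$ and start over on fresh slots with that link. The last guess is below $2\,OPT$, and the costs sum geometrically. ∎

Suppose next that links may also depart. We compare with the peak requirement $T$, the largest value over time of the optimum for the links then present.

**Corollary 3.9.** *In the setting of Theorem 3.7, there is a randomized algorithm with the following guarantee. On any fixed sequence of arrivals and departures of $n\ge2$ links, it opens $O(\log^{2/3}\Delta\cdot T+\log^6\Delta\cdot\log n)$ slots with probability at least $1-1/n$.*

*Proof.* Replace Step 2 by a uniformly random choice from $E'_v$. Whatever the history, a link $w$ chooses a given $\pi\in E_w$ with probability at most $2/|E_w|$. Hence, at any fixed time,
$$\mathbf E\big[2^{n(Q,\pi)}\big]\le\prod(1+2/|E_w|),$$
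where the product is over the present links with $Q_w=Q$ and $\pi\in E_w$.

By Markov's inequality, (3) holds for the present links with $\lg(2n^2M)$ in place of $\lg M$, except with probability $1/(2n^2M)$. Each of the at most $2n$ events affects one home. A union bound over events and patterns shows that this version of (3) holds throughout with probability at least $1-1/n$. The rest of the proof of Theorem 3.7 is unchanged. ∎

## 4 Constructions

All constructions lie on the real line and work for every $\alpha>0$ and $\beta>1$. The first two give the links weights and bound the weight that a single slot can collect. We number the slots in order of first use.

**Lemma 4.1.** *Consider a random sequence of weighted links whose total weight is always $w_0$. Some links may be withheld from the algorithm, of expected total weight at most $w_0/4$. Suppose that every deterministic algorithm puts expected weight at most $w_1$ in each slot. Then every randomized algorithm uses at least $w_0/(8w_1)$ slots in expectation on some sequence in the support. This holds in either power model.*

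*Proof.* Let $K=\lfloor w_0/(4w_1)\rfloor$. The expected weight that is withheld or placed in the first $K$ slots is at most $w_0/2$. So a deterministic algorithm uses more than $K$ slots with probability at least $1/2$. Averaging over the coins of a randomized algorithm completes the proof, as in [16]. ∎

### 4.1 Adjustable Powers

Choose constants $0<\epsilon\le1/4$ and $\rho\ge4/\epsilon$ such that $\theta=(1+2\epsilon)/(1-2\epsilon)$ satisfies
$$\theta(1+\theta/\rho)<\beta^{2/\alpha}.$$
Let $m$ be a large integer, let $D=m2^m$, and put $\lambda_h=\rho^{h+m\lceil h/m\rceil}$.

We embed a complete 4-ary tree of height $D$ in the line. A node of height $h\ge1$ at position $x$ has two *left* children, at $x$ and $x+\epsilon\lambda_h$. It has two *right* children, at $x+\lambda_h$ and $x+(1+\epsilon)\lambda_h$. By induction, the leaves below the node span a length of at most $(1+2\epsilon)\lambda_h$, and leaves below different children are at least $\epsilon\lambda_h/2$ apart.

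*Tier* $k$ consists of the heights $(k-1)m+1,\dots,km$. A *block* consists of a node of height $km$, called its root, and the descendants of that node in tier $k$.

All of the following random choices are uniform and independent. Each internal node declares one left child and one right child *special*; the other two children are *ordinary*. An *ordinary path* from a node starts at that node and descends to a leaf, always stepping to an ordinary child. An internal node is *active* if it is reached from the root of its block by zero or more steps to ordinary children.

Each active node $v$ picks an ordinary path from each of its two special children. These paths are the *legs* of $v$. The *link* $v$ has its sender at the end of the left leg and its receiver at the end of the right leg. At height $h$, its length is between $(1-2\epsilon)\lambda_h$ and $(1+2\epsilon)\lambda_h$. The ratio of any two lengths is thus at most $\rho^{2D}$.

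**Lemma 4.2.** *If an active node $w$ lies on a leg of $v$, then links $v$ and $w$ cannot share a slot.*

*Proof.* Let $x=(1+2\epsilon)\lambda_h$, where $h$ is the height of $w$. One of $d_{vw},d_{wv}$ is at most $x$, and the other is at most $\ell_v+x$. Since $x\le\theta\ell_w$ and $x\le\theta\ell_v/\rho$, the pair violates Lemma 2.1. ∎

**Lemma 4.3.** *If $\rho$ is a large enough constant, the links can always be scheduled in two slots.*

*Proof.* A node lies on a leg of at most one link, since that leg must start at the first special node met when walking up from it. We color the blocks with two colors, from the top down. If the root of a block lies on a leg of $v$, the block gets the color opposite to that of $v$'s block. Links inherit the color of their block.

Let $S$ be a color class, let $v\in S$ have height $h^*$, and let $x$ be an endpoint of $v$. Consider another link $w\in S$ with $\ell_w\le\ell_v$; its height $h$ is at most $h^*$. Let $u$ be the lowest common ancestor of $w$ and $x$, and let its height be $h+t$.

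Suppose that $u$ is in the block of $w$. The root of this block is an ancestor of $x$, so by the coloring it must be the block of $v$. The node $u$ is active, whereas the legs of $v$ contain no active node of this block. Hence $h\le h^*\le h+t$. Moreover $t\ge1$, since $w\ne v$. For each $t$, this leaves at most $t+1$ values of $h$, and $\lambda_h/\lambda_{h+t}=\rho^{-t}$.

Otherwise $u$ is in a higher tier than $w$. Then $t\ge1$, there are at most $D\le4^m$ values of $h$, and $\lambda_h/\lambda_{h+t}\le\rho^{-t-m}$.

In both cases $\ell_w/d(x,w)\le4\lambda_h/(\epsilon\lambda_{h+t})$, and at most $4^t$ links $w$ have given values of $h$ and $t$. For $\rho^\alpha>4$, summing over both endpoints gives
$$I_S(v)\le2(4/\epsilon)^\alpha\sum_{t\ge1}(t+2)(4\rho^{-\alpha})^t.$$
This is at most $\kappa$ for large $\rho$, and Lemma 2.2 applies. ∎

We present $T$ copies of each link, in order of increasing height and from left to right. Each copy has weight one over the number of active nodes of its height. The total weight is $TD$, and $OPT\le2T$.

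A slot can take a link only if both legs are still unobstructed, and taking it obstructs the ordinary paths through its node. If a fraction $g$ of the paths is unobstructed, then the gain is about $g^2$ and the loss about $g^3$. The next proof makes this precise, using a variance term to account for uneven fractions.

**Lemma 4.4.** *For large $m$, every deterministic algorithm puts expected weight at most $12D^{1/3}$ in each slot.*

*Proof.* Fix a slot. Call an active node *taken* if a copy of its link is placed there. By Lemma 2.1, at most one copy is.

For a node $u$ of height $km$, with $k\ge0$, let $f(u)$ be the fraction of ordinary paths from $u$ that contain no taken node. Let $F_k$ and $G_k$ be the averages of $\mathbf E f(u)$ and $\mathbf E f(u)^2$ over all nodes of that height. Put $\eta=D^{-1/3}$. We shall show that the expected weight taken from tier $k$ is at most
$$9m\eta^2+64(G_{k-1}-G_k)+\frac2\eta(F_{k-1}-F_k). \tag{5}$$
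Since $F_k,G_k\in[0,1]$, the sum over all tiers is then at most $11D^{1/3}+64$, which proves the lemma.

*A single node.* Fix $k$. For a node $v$ of height between $(k-1)m$ and $km$, let $g(v)$ be the fraction of ordinary paths from $v$ that contain no taken node of a tier below $k$. Thus $g=f$ at height $(k-1)m$, and $g\ge f$ at height $km$.

For $v$ in tier $k$, let $a_1,a_2$ and $a'_1,a'_2$ be the values of $g$ at its left and right children. As the algorithm is online, these values are independent of the choices made at $v$ and above. Define
$$V(v)=\frac14\sum_{i,j}(a_i-a'_j)^2.$$
We have $g(v)=(a_i+a'_j)/2$, where $(i,j)$ is the uniformly random pair of ordinary children. Conditioned on the four values,
$$\mathbf E\,g(v)=\frac14\sum_i(a_i+a'_i),\qquad
\mathbf E\,g(v)^2=\frac14\sum_i\big(a_i^2+{a'_i}^2\big)-\frac{V(v)}4. \tag{6}$$

Let $y(v)$ be the product of the values at the two special children. The value at a special child exceeds that at the ordinary child on the other side by at most $2\sqrt{V(v)}$. The latter value is at most $2g(v)$. Therefore
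$$y(v)\le\big(2g(v)+2\sqrt{V(v)}\big)^2\le8g(v)^2+8V(v). \tag{7}$$

*A random descent.* Choose a uniform node of height $km$ and a uniform ordinary path from it. Let $v_h$ be its node at height $h$. Given the construction, $v_h$ is uniform among the active nodes of height $h$, for each $h$ in tier $k$. The expected weight taken from tier $k$ is thus $\mathbf EX$, where $X$ counts the taken nodes of this tier on the descent.

Without conditioning, $v_h$ is uniform among all nodes of height $h$, and is independent of the choices made at heights up to $h$. By (6), $\mathbf E\,g(v_{km})=F_{k-1}$ and
$$\sum_{h\text{ in tier }k}\mathbf E\,V(v_h)=4\big(G_{k-1}-\mathbf E\,g(v_{km})^2\big)\le4(G_{k-1}-G_k). \tag{8}$$

Let $Z$ indicate that the descent contains no taken node of a lower tier. Then
$$\Lambda:=F_{k-1}-F_k=\Pr[Z=1\text{ and }X\ge1].$$
Given the construction and $v_h$, the expectation of $Z$ is $g(v_h)$.

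Let $Y_h$ indicate that neither leg of $v_h$ contains a taken node of a lower tier. By Lemma 4.2, $v_h$ can be taken only if $Y_h=1$. Given the lower tiers, the choice of all special children, and the descent, the $Y_h$ are independent with means $y(v_h)$.

*Three types of nodes.* A node of tier $k$ has type 1 if $g<\eta$ or $g^2<V$. Any other node has type 2 if $g\ge m\eta$, and type 3 otherwise. Split $X=X_1+X_2+X_3$ accordingly.

For type 1, (7) gives $y\le8\eta^2+16V$. By (8),
$$\mathbf EX_1\le8m\eta^2+64(G_{k-1}-G_k).$$

For type 2, we use $g\ge m\eta$ and $X_2\le m$:
$$\mathbf EX_2\le\frac{\mathbf E[ZX_2]}{m\eta}\le\frac\Lambda\eta.$$

For type 3, (7) gives $y\le16m^2\eta^2$. By the conditional independence of the $Y_h$,
$$\mathbf E\binom{X_3}2\le\binom m2(16m^2\eta^2)^2\le128m^6\eta^4.$$
Since $g\ge\eta$ and $X_3\le[X_3\ge1]+\binom{X_3}2$, we obtain
$$\mathbf EX_3\le\frac{\mathbf E[ZX_3]}\eta\le\frac\Lambda\eta+128m^6\eta^3\le\frac\Lambda\eta+m\eta^2.$$
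The last step holds for large $m$, because $\eta\le2^{-m/3}$. Adding the three bounds gives (5). ∎

**Theorem 4.5.** *Let $\Delta$ be sufficiently large and $T\ge1$ an integer. For every randomized online algorithm with adjustable powers, there is an input on the line, with length ratio at most $\Delta$ and $OPT\le2T$, on which it uses $\Omega(T\log^{2/3}\Delta)$ slots in expectation. Hence the optimal asymptotic ratio is $\Theta(\log^{2/3}\Delta)$ in every Euclidean space of dimension below $\alpha$.*

*Proof.* Take the largest $m$ with $\rho^{2D}\le\Delta$, so that $D=\Theta(\log\Delta)$. Apply Lemmas 4.1, 4.3 and 4.4. Letting $T$ grow eliminates any additive term. Theorem 3.7 gives the matching upper bound. ∎

### 4.2 Committed Powers

With committed powers, a short link shuts long senders out of a region much larger than itself. The next layout exploits this.

Fix $0<\epsilon\le1/2$ with $(1-\epsilon)^{-2}<\beta^{2/\alpha}$. The layout has positive integer parameters $H,n_1,n_2$, and spacing parameters $R\ge2n_1$ and $\rho\ge2n_2R/\epsilon$. Now let $\lambda_k=\rho^k$.

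- A *group* of tier 0 is a single point, called a leaf.
- A *site* of tier $k\ge1$ is an interval of length $\lambda_k$. It contains $n_2$ groups of tier $k-1$, starting at offsets $i\epsilon\lambda_k/n_2$ for $0\le i<n_2$.
- A *group* of tier $k\ge1$ is an interval of length $R\lambda_k$. It contains $n_1$ sites of tier $k$, starting at offsets $iR\lambda_k/n_1$ for $0\le i<n_1$.

The whole layout is one group of tier $H$. The groups of a tier-$k$ site are at least $\epsilon\lambda_k/(2n_2)$ apart. The sites of a tier-$k$ group are at least $R\lambda_k/(2n_1)$ apart.

A *link of a site* has its sender at a leaf inside the site and its receiver at the right end of the site. In tier $k$, its length is between $(1-\epsilon)\lambda_k$ and $\lambda_k$. The group of a link is the group of the same tier that contains its site. A set of links, at most one per site, is *scattered* if no group contains the senders of two links whose tiers are higher than its own.

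**Lemma 4.6.** *One can choose $R$ polynomial in $n_1$, and $\rho$ polynomial in $H,n_1,n_2$, so that every scattered set splits into two sets $S$ with $I_S(v)\le\kappa/2$ for all $v\in S$.*

*Proof.* Color the groups with two colors from the top down, and give each link the color of its group. A group that contains the sender of a higher-tier link gets the color opposite to that link.

Let $S$ be a color class and let $x$ be an endpoint of $v\in S$. We sum $(\ell_w/d(x,w))^\alpha$ over the other links $w\in S$ with $\ell_w\le\ell_v$. Those in the group of $v$ contribute at most $n_1(2n_1/R)^\alpha$.

The group of any remaining link $w$ does not contain $x$. Indeed, groups of the same tier are disjoint, a lower-tier group containing $s_v$ has the other color, and no lower-tier group contains $r_v$. Let $w$ have tier $k$, and let the smallest group containing both $w$ and $x$ have tier $k+t$, where $t\ge1$. Then $d(x,w)\ge\epsilon\lambda_{k+t}/(2n_2)$. At most $n_1(n_1n_2)^t$ links have given values of $k$ and $t$. Thus
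$$I_S(v)\le2n_1(2n_1/R)^\alpha+2Hn_1(2n_2/\epsilon)^\alpha\sum_{t\ge1}(n_1n_2\rho^{-\alpha})^t.$$
Polynomial choices of $R$ and then $\rho$ make each term at most $\kappa/4$. ∎

**Theorem 4.7.** *Let $\Delta$ be sufficiently large and $T\ge1$ an integer. For every randomized online algorithm with committed powers, there is an input on the line, with length ratio at most $\Delta$ and $OPT\le2T$, on which it uses $\Omega(T\log\Delta/\log\log\Delta)$ slots in expectation.*

*Proof.* Take $n_1=H^2$ and $n_2=\lceil4H(4R)^\alpha\rceil$, with $R$ and $\rho$ from Lemma 4.6. Then $\rho=H^{O(1)}$, so we can take $H=\Theta(\log\Delta/\log\log\Delta)$.

*The input.* Every site independently draws the sender of its link uniformly from its leaves. We withhold link $v$ if, for some site $w$ of a lower tier, $s_v$ and $s_w$ lie in the same one of the $n_2$ groups of $w$. This happens with probability at most $H/n_2\le1/4$.

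The remaining links are scattered. If a group contained the senders of two higher-tier links, their sites would be nested, and the higher link would have been withheld. We present $T$ copies of each remaining link in order of increasing tier, so $OPT\le2T$. Each copy has weight one over the number of sites in its tier. Including withheld copies, the total weight is $TH$.

Fix a deterministic algorithm and a slot, and call a link *taken* if a copy of it is placed there. By Lemma 4.1, it suffices to show that the expected weight taken is at most 3. A group is *marked* if it is the group of a taken link. When considering tier $k$, we condition on the lower tiers, and call a leaf *clean* if it lies in no marked group of a lower tier.

*Senders that are not clean.* Consider a site $v$ of tier $k$. Let $\Sigma$ be the total power of the taken lower-tier links inside it; these powers are already fixed. Their senders are within $\lambda_k\le2\ell_v$ of $r_v$. So if $v$ is taken, then (1) requires $P_v\ge\Sigma/2^\alpha$.

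If moreover $s_v$ lies in the group of a taken lower-tier link $w$, then $d_{vw}\le2R\ell_w$. The constraint of $w$ then requires
$$P_w\ge P_v/(2R)^\alpha\ge\Sigma/(4R)^\alpha.$$
At most $(4R)^\alpha$ taken lower-tier links inside the site have this much power, and they are determined before $s_v$ is drawn. The group of each contains $s_v$ with probability at most $1/n_2$. Hence $v$ is taken with a sender that is not clean with probability at most $1/H$. Over all tiers, such links contribute expected weight at most 1.

*Clean senders.* For a group of tier $k$, let $g$ be the fraction of its leaves that are clean. Let $Y$ be the fraction of its $n_1$ sites that draw a clean sender. Then $Y$ has mean $g$ and variance at most $1/n_1$, so $\mathbf E|Y-g|\le1/H$. The fraction of its sites whose link is taken with a clean sender is at most
$$g\cdot[\text{the group is marked}]+|Y-g|.$$
Averaged over the groups of tier $k$, the first term is the fraction of all leaves whose lowest marked group has tier $k$. These fractions sum to at most 1 over all tiers. The second term also contributes at most 1 in expectation over all tiers. The total is thus at most 3. ∎

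### 4.3 The Additive Term

Finally, the additive term in Theorem 3.7 cannot be dropped.

**Proposition 4.8.** *Even with adjustable powers, every randomized online algorithm has strict ratio $\Omega(\log\Delta/\log\log\Delta)$ on the line, on inputs with $OPT\le2$.*

*Proof.* Use the layout of Section 4.2 with $n_1=1$ and $n_2=H+1$. Again we can take $H=\Theta(\log\Delta/\log\log\Delta)$. If $s_v$ lies in the site of a lower-tier link $w$, then $d_{vw}d_{wv}\le(1-\epsilon)^{-2}\ell_v\ell_w$, so the two links cannot share a slot.

Consider first a deterministic algorithm. We claim that in any unused group of tier $k$, an adversary can present a scattered set and name a leaf $x$ with two properties:

1. The sites containing $x$ carry links in $k$ different slots.
2. No group containing $x$ contains the sender of a link of higher tier than the group.

This is trivial for $k=0$. For tier $k+1$, apply the claim in $k+2$ groups of the single site. We obtain leaves $x_i$ with slot sets $\mathcal S_i$ of size $k$.

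There is an $i$ such that every slot outside $\mathcal S_i$ is also outside some $\mathcal S_j$ with $j\ne i$. Otherwise, each $i$ would have a slot that lies in all the sets except $\mathcal S_i$. These slots would be distinct, and $\mathcal S_1$ would contain $k+1$ of them.

Present the link of the site with sender $x_i$. By property 2, the set remains scattered. The link receives a slot outside $\mathcal S_i$, and hence outside some $\mathcal S_j$ with $j\ne i$. Naming $x_j$ proves the claim. The algorithm is thus forced to use $H$ slots, while two suffice.

For randomized algorithms, let $n_0$ be the finite number of sequences that this adversary can produce. Present $n_0$ independent uniform choices among them, in translated copies of the layout. If the copies are far enough apart, Lemmas 4.6 and 2.2 still give $OPT\le2$. Against a deterministic algorithm, each choice agrees with the adversary's play with probability at least $1/n_0$, whatever came before. So $H$ slots are used with probability at least $1/2$, and averaging completes the proof. ∎

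## 5 Conclusions

Our algorithm restricts each link to a list of patterns determined by its own coordinates, and lets the powers adapt. In the worst case and under heavy traffic, this is better than any scheme that commits to powers, however cleverly that scheme chooses its slots.

A gap of $\log\log\Delta$ remains for committed powers and for the strict ratio. We have not tried to minimize the additive term. Our patterns come from a probabilistic argument, and we make no claim about running time; explicit patterns and a distributed implementation would be of interest.
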